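# Characterizing the Graphs for Which the Paired-Domination Linear Program Is Integral

Claude

*Autonomous unpublished manuscript*

---

**Abstract**

We consider the linear programming relaxation that Tural and Arı proposed for weighted paired-domination in trees, and we determine all graphs without isolated vertices for which it is integral. They are the bipartite graphs in which any two essential vertices with distinct but overlapping neighborhoods form one of three explicit configurations. The essential vertices are, roughly, those whose domination constraints are minimal. The characterization can be tested in $O(|V|^3|E|)$ time. The class is not closed under taking induced subgraphs, and it contains graphs whose constraint matrix is not balanced even after the inessential constraints are removed.

*Keywords:* graph theory, paired-domination, dominating matching, integral polytope, balanced matrix, linear programming

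---

## 1. Introduction

Most domination problems in graphs have short integer programming formulations, and it is natural to ask for which graphs the linear programming (LP) relaxation already solves the problem. Known answers usually give a sufficient condition, such as being a tree. Here we give a necessary and sufficient condition for paired-domination.

All graphs $G=(V,E)$ are finite and simple, and have no isolated vertices. We write $N(v)$ for the set of neighbors of $v$, and $N^2(v)$ for the union of the sets $N(w)$ with $w\in N(v)$. For $S\subseteq V$, the set of edges with an end in $S$ is denoted by $E(S)$, and $E(v)=E(\{v\})$. Vertices with the same neighborhood are *twins*, and $[v]$ is the set of twins of $v$, including $v$. A vertex of degree one is *pendant*, and its neighbor is a *support* vertex.

A matching is *dominating* if every vertex has a neighbor covered by it. The vertex sets of dominating matchings are the paired-dominating sets of Haynes and Slater [1]. Given real weights on vertices and edges, the minimum weighted paired-dominating set problem (MW-PDSP) asks for a dominating matching whose edges and covered vertices have the least total weight.

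The unweighted problem is NP-hard in bipartite graphs [2]. With vertex weights, linear time algorithms are known for trees [3] and block graphs [4]. The closest work to ours is the draft of Tural and Arı [5]. It introduces the formulation studied here, shows that its relaxation is integral for trees, and observes that its matrix need not be totally unimodular.

For ordinary domination, the study in [6] proves integrality of the standard relaxation for strongly chordal graphs, and the authors in [7] describe the dominating set polytope of a cycle. The authors in [8] characterize all digraphs for which a related facility location relaxation is integral. An efficiently testable answer of this kind cannot always be expected, because deciding whether a $0/1$ system $Ax\ge \mathbf 1$, $x\ge0$ defines an integral polyhedron is co-NP-complete [9].

In this paper, we characterize the graphs for which the relaxation of [5] is integral, and we recognize them in polynomial time. No assumption is made on induced subgraphs. Indeed, every bipartite graph is an induced subgraph of a graph in the class. To our knowledge, no such characterization was known. Beyond elementary polyhedral theory, its proof uses only a classical theorem on balanced matrices [10, 11]. One step glues convex combinations along a shared constraint. That idea is used for bridges in [5] and goes back at least to Chvátal [12].

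## 2. Integer Programming and Paired-domination in General Graphs

For a vector $y$ and an index set $S$, let $y(S)=\sum_{e\in S}y_e$. With vertex weights $p_v$ and edge weights $q_e$, the formulation (IP-PD-2) of [5] is

$$
\begin{aligned}
\text{minimize}\quad &\textstyle\sum_{v\in V}p_vx_v+\sum_{e\in E}q_ey_e\\
\text{s.t.}\quad &x(N(v))\ge1, &&\forall v\in V, &&(1)\\
&x_v=y(E(v)), &&\forall v\in V, &&(2)\\
&x\in\{0,1\}^V,\quad y\in\{0,1\}^E.
\end{aligned}
$$

We always regard $x$ as determined by $y$ through (2). A *fractional matching* is a vector $y\ge0$ with $x\le\mathbf 1$. It *saturates* $v$ if $x_v=1$, and it *dominates* $v$ if $x(N(v))\ge1$. The LP relaxation is the polytope $P(G)$ of fractional matchings that dominate every vertex. Its integer points are the dominating matchings, which we identify with their incidence vectors. Thus the relaxation solves the MW-PDSP for all weights exactly when $P(G)$ is integral.

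Two simple facts are used throughout. First, if a point of a polytope is a convex combination of other points of it, with positive coefficients, then every constraint tight at that point is tight at the others. This includes the nonnegativity constraints. Second, a saturated vertex and all its neighbors are dominated. To *complete* a fractional matching *outside* $X\subseteq V$ is to raise its entries on the edges of $G-X$, one at a time, as far as possible. Afterwards every edge of $G-X$ has a saturated end, so both of its ends are dominated.

**Proposition 2.1.** *If $P(G)$ is integral, then $G$ is bipartite.*

*Proof.* Put $1/2$ on the edges of an odd cycle and $1$ on a maximal matching of the rest of the graph. Every vertex is saturated or has a saturated neighbor, so this is a point of $P(G)$. If it were a convex combination of matchings, each of them would contain a perfect matching of the odd cycle. □

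For a bipartite graph, put $D(v)=E(N(v))$, so that $x(N(v))=y(D(v))$. Then $P(G)$ is described by
$$y\ge0,\qquad y(E(v))\le1,\qquad y(D(v))\ge1\qquad(v\in V).$$
We call the sets $E(v)$ and $D(v)$ *rows*.

An *odd cycle* of a $0/1$ matrix consists of rows $S_1,\dots,S_m$ and columns $e_1,\dots,e_m$, with $m\ge3$ odd, such that $e_j$ belongs to $S_j$ and $S_{j+1}$ and to no other $S_i$. Indices are taken modulo $m$. A matrix without odd cycles is *balanced*. We use the following theorem [10, 11]:
$$\text{if $A$ is balanced, then every extreme point of } \{\xi:\ 0\le\xi\le\mathbf 1,\ A\xi=\mathbf 1\}\text{ is integral.}\tag{3}$$

Call a vertex $v$ **essential** if

- **(E1)** no vertex $w$ has $N(w)\subsetneq N(v)$, and
- **(E2)** every neighbor of $v$ has a neighbor outside $[v]$.

**Proposition 2.2.** *Let $G$ be connected and bipartite. If $G$ is complete bipartite, then it has no essential vertex and $P(G)$ is integral. Otherwise, every fractional matching that dominates the essential vertices belongs to $P(G)$.*

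*Proof.* In a complete bipartite graph, (E2) always fails and $D(v)=E$ for all $v$. An all-one row lies in no odd cycle, and the other rows form the incidence matrix of a bipartite graph. So (3) applies to the tight rows at any extreme point.

Otherwise, given a vertex $h$, choose an inclusion-minimal set $D(v)\subseteq D(h)$. Then $v$ satisfies (E1). Suppose that some $z\in N(v)$ has $N(z)\subseteq[v]$. Then $D(z)\subseteq E([v])\subseteq D(v)$, and equality holds by minimality. Hence $G$ is complete bipartite with classes $[v]$ and $N(v)$, a contradiction. So $v$ is essential, and its constraint implies that of $h$. □

In a bipartite graph, a **crossing pair** $(u,v)$ consists of two essential vertices that have a common neighbor and are not twins. For such a pair we write
$$L=N(u)\setminus N(v),\quad I=N(u)\cap N(v),\quad R=N(v)\setminus N(u),\quad U=L\cup I\cup R.$$
The sets $L$ and $R$ are nonempty by (E1). A **link** of the pair is a path from $L$ to $R$ with no internal vertex in $U$. Every walk from $L$ to $R$ in $G-I$ contains a link. Hence the pair has no link exactly when $I$ separates $u$ from $v$. We distinguish three types of crossing pairs.

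- **Type A.** There is no link, and $I$ contains no essential vertex.
- **Type B.** $I=[z]$ for an essential vertex $z$. Moreover, every link has inessential ends, avoids $N(z)$, and contains all of $N^2(z)\setminus U$.
- **Type C.** There are essential vertices $z\in L$ and $z'\in R$ with no common neighbor and with $N^2(z)\cup N^2(z')\subseteq U$. Moreover, every neighbor of $z$ is adjacent to all of $N(u)$, and every neighbor of $z'$ is adjacent to all of $N(v)$.

In a pair of type C, every $b\in I$ has $N(z)\subsetneq N(b)$. So $I$ contains no essential vertex.

Our main result is the following.

**Theorem 2.3.** *Let $G=(V,E)$ be a graph without isolated vertices. Then $P(G)$ is integral if and only if $G$ is bipartite and every crossing pair is of type A, B or C. This can be decided in $O(|V|^3|E|)$ time.*

In a tree, $I$ is a single vertex separating $u$ from $v$. Every crossing pair is then of type A or B, and we recover the theorem of [5]. If a pendant vertex is attached to every vertex of a bipartite graph, no crossing pair remains and the relaxation is integral.

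Two small examples show that integrality here goes beyond balancedness.

1. Take a six-cycle $u\,a\,s\,c\,v\,z$ and attach a pendant vertex to $s$. The only crossing pair is $(u,v)$, and it is of type B. So the relaxation is integral, although the rows $D(u),D(v),E(s)$ and the columns $uz,sc,as$ form an odd cycle. For the six-cycle itself the relaxation is not integral.
2. Take the bipartite graph with $N(u)=\{1,2,3\}$, $N(w)=\{1,2,3,4\}$, $N(w')=\{2,3,4,5\}$ and $N(v)=\{3,4,5\}$. The only crossing pair is $(u,v)$, and it is of type C with $z=1$ and $z'=5$. The rows $D(u),D(v),E(w)$ and the columns $3u,4w,2w$ form an odd cycle.

The matching constraints are what makes recognition tractable. Given a $0/1$ matrix $A$ without zero rows, take its row-column incidence graph and add a vertex adjacent to all column vertices and to a new pendant vertex. For this graph, (1) and $0\le x\le\mathbf 1$ alone define the product of a cube and $\{x:0\le x\le\mathbf 1,\ Ax\ge\mathbf 1\}$. Deciding the integrality of that polytope is co-NP-hard by [9].

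The proof of Theorem 2.3 is divided into claims. In all of them, $G$ is connected and bipartite but not complete bipartite.

### 2.1. Necessity of the conditions

Throughout this subsection, $P(G)$ is assumed to be integral. As the examples show, an odd cycle of the matrix need not produce a fractional extreme point, because other constraints may cut that point off. The first claim allows us to examine those constraints one at a time.

Given $X\subseteq V$, call an edge *free* if it has no end in $X$. A vertex is *confined* if it is incident to no free edge, that is, if it lies in $X$ or all its neighbors do. A vertex $h$ is *enclosed* if all its neighbors are confined, that is, if $D(h)$ contains no free edge. Enclosed vertices are confined.

**Claim 2.4.** *Let $M_0$ be a matching of $G[X]$, and let $y^1$ be a fractional matching that vanishes on the free edges. Assume that*

1. *$M_0$ dominates every confined essential vertex;*
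2. *every enclosed essential vertex $h$ is dominated by $y^1$ or has $|M_0\cap D(h)|\ge2$.*

*Then every edge in the support of $y^1$ lies in a dominating matching $M$ with the following properties. Every non-free edge of $M$ is in $M_0$ or in the support of $y^1$. Also, $|M\cap S|=1$ for every row $S$ without free edges that satisfies $|M_0\cap S|=y^1(S)=1$.*

*Proof of Claim 2.4.* Let $y^0$ be $M_0$ plus the average of all maximal matchings of $G-X$. It is positive on every free edge. Let $\bar y^1$ be a completion of $y^1$ outside $X$. Both vectors dominate every vertex that is not confined.

If an essential vertex $h$ is confined but not enclosed, then $y^0(D(h))>1$. If it is enclosed, then either $y^0(D(h))\ge2$ or both vectors dominate it. By Proposition 2.2, $(1-\varepsilon)y^0+\varepsilon\bar y^1\in P(G)$ for small $\varepsilon>0$. Write this point as a convex combination of dominating matchings, and choose one that contains the given edge. □

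When applying Claim 2.4, we call a vertex *safe* if both $M_0$ and $y^1$ dominate it. Safe vertices satisfy both conditions. A vertex saturated by both $M_0$ and $y^1$ is safe, and so are its neighbors.

**Claim 2.5.** *Let $(u,v)$ be a crossing pair, and let $a\in L$, $b\in I$, $c\in R$ and $w\in N(b)$. Assume that every essential $h$ with $N(h)\subseteq U$ is adjacent to $b$ and to at least one of $a,c$. Assume also that every essential $z\in L\cup R$ with $N^2(z)\subseteq U$ is adjacent to $w$. Then some dominating matching $M$ has $M\cap E(U)=\{bw\}$, and $w$ is not adjacent to both $a$ and $c$.*

*Proof of Claim 2.5.* Take $X=U\cup\{u,v\}$, $M_0=\{ua,vc\}$ and $y^1=\{bw\}$. The confined vertices are those of $U$ and those with all neighbors in $U$, and $M_0$ dominates them. For $z\in I$, the row $D(z)$ contains both edges of $M_0$. All other enclosed essential vertices are dominated by $bw$. Claim 2.4, with the rows $D(u)$ and $D(v)$, gives $M$.

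Suppose that $w$ is adjacent to $a$ and $c$. In $M$, replace $bw$ by weight $1/2$ on each of $aw$, $wc$ and $bu$, and complete outside $U$. No value of $x$ in the color class of $u$ has decreased, so $U$ is still dominated. Essential vertices with all neighbors in $U$ are dominated by hypothesis. Hence the resulting point is in $P(G)$.

The rows $D(u)$, $D(v)$ and $E(w)$ are tight at this point. So some matching contains exactly one edge from each of $\{aw,bu\}$, $\{bu,wc\}$ and $\{wc,aw\}$, which is impossible. □

Call a crossing pair *clean* if every vertex $h$ with $N(h)\subseteq U$ belongs to $[u]\cup[v]$. Call it *thin* if $N(b)=[u]\cup[v]$ for all $b\in I$.

**Claim 2.6.** *Let $(u,v)$ be clean.*

*(a) For every $e\in E(I)$, some dominating matching $M$ has $M\cap E(U)=\{e\}$.*

*(b) No vertex has a neighbor in each of $L$, $I$ and $R$.*

*(c) If $z\in U$ has $N^2(z)\subseteq U$, then $z\in I$ and the pair is thin.*

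*Proof of Claim 2.6.* If $z\in U$ has $N^2(z)\subseteq U$, then $N(z)\subseteq[u]\cup[v]$. By (E2), equality holds, and so $z\in I$. The hypotheses of Claim 2.5 therefore hold for all choices of $a,b,c,w$, which proves (a) and (b). For (c), let $b\in I$ and $w\in N(b)$. The matching given by (a) for $bw$ dominates $z$, and it can do so only through $bw$. Hence $w\in[u]\cup[v]$. □

From now on, links are written as $Q=a\,w_1\,t_1\,w_2\cdots t_{k-1}\,w_k\,c$, with $a\in L$ and $c\in R$.

**Claim 2.7.** *Let $(u,v)$ be clean.*

*(a) Let $Q$ be a link and $K$ a matching of $G-U-V(Q)$. Let $Y$ consist of the internal vertices of $Q$ and the vertices covered by $K$. If every essential vertex of $R$ has a neighbor in $Y$, then some essential $z\in N(u)$ has no neighbor in $Y$ and satisfies $N^2(z)\subseteq U\cup Y$.*

*(b) If some vertex is adjacent to all of $R$ and to a vertex of $L$, then the pair is thin and the vertices of $I$ are essential.*

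*Proof of Claim 2.7.* (a) Suppose that there is no such $z$. Choose $b\in I$, and put $X=U\cup Y\cup\{u\}$ and
$$M_0=K\cup\{ub,w_1t_1,\dots,w_{k-1}t_{k-1},w_kc\},\qquad y^1=K\cup\{aw_1,t_1w_2,\dots,t_{k-1}w_k\}.$$
The vertices in $Y$ or adjacent to $Y$ are safe. Every other confined essential vertex lies in $[u]\cup[v]\cup N(u)$. Those in $[u]$ are safe, and $D(v)$ contains two edges of $M_0$. Those in $N(u)$ are dominated by $ub$, and by our assumption they are not enclosed.

Claim 2.4 gives a dominating matching $M\ni aw_1$. The row $D(u)$ excludes $ub$. The rows $E(t_i)$ force $t_1w_2,\dots,t_{k-1}w_k$ in turn, so $w_kc\notin M$. Then $M$ does not dominate $v$, a contradiction.

(b) Apply (a) with $K=\emptyset$ to a link of length two through the given vertex, and use Claim 2.6(c). □

**Claim 2.8.** *Let $a\,w\,c$ be a link of a crossing pair $(u,v)$, with $a\in L$ essential. Then some vertex $h\notin[v]\cup N(a)$ has $N(h)\subseteq U$. In particular, the pair is not clean.*

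*Proof of Claim 2.8.* Suppose not. Choose $b\in I$, and put $X=U\cup N(a)\cup\{v\}$ and $M_0=\{ua,vb\}$. For small $\eta>0$, let $y^1$ give weight $\eta$ to $wc$, spread weight $1-\eta$ evenly over $E(a)$, and spread weight $1-\eta$ evenly over $E(v)$.

A vertex with all neighbors in $N(a)\cup\{v\}$ is adjacent to $v$ or is a twin of $a$, so it lies in $U$. Hence the confined vertices form the set $U\cup N(a)\cup[v]$, which $M_0$ dominates. We have $y^1(D(a))=y^1(D(v))=1$, so the twins of $a$ and $v$ are safe. Let $h$ be any other enclosed vertex.

- If $h\in N(a)$, then $N(h)\subseteq U$. By (E1) for $u$, the vertex $h$ has a neighbor in $N(v)$.
- If $h\in U$, then $N(h)\subseteq N(a)\cup[v]$. By (E1) for $a$, the vertex $h$ is adjacent to $v$. By (E2) for $v$, it has a neighbor in $N(a)$.

In both cases $y^1(D(h))\ge(1-\eta)(1+1/|V|)\ge1$.

Claim 2.4 gives a dominating matching whose only edge in $D(a)\cup D(v)$ is $wc$. It therefore has no other non-free edge, and it does not dominate $u$. This is a contradiction. □

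**Claim 2.9.** *Every crossing pair is clean or of type C. In particular, a crossing pair with an essential common neighbor is clean.*

*Proof of Claim 2.9.* Take a counterexample $(u,v)$ to the first statement with $|E(U)|$ smallest. Let
$$W=\{w\notin[u]\cup[v]: N(w)\subseteq U\}\ne\emptyset,$$
and let $W^*$ be the set of essential vertices of $W$. By (E1), every vertex of $W$ has neighbors in both $L$ and $R$. Each of its neighbors is adjacent to $u$ or $v$. Consequently, every vertex of $W$ satisfies (E2), and none belongs to a pair of type C. This gives two facts.

(i) For every $w\in W$, there is $g\in W^*\cup\{u,v\}$ with $N(g)\subseteq N(w)$.

(ii) A crossing pair $(g,h)$ with $g\in W^*\cup\{u,v\}$ and $h\in W^*$ is clean unless $N(g)\cup N(h)=U$.

Fact (ii) uses the minimality of $|E(U)|$.

**Case 1: some $h\in W^*$ is not adjacent to some $b\in I$.**

Suppose first that $N(h)$ contains neither $L$ nor $R$. Then $(u,h)$ and $(v,h)$ are clean. Claim 2.7(b) applies to the first pair with the vertex $v$, and to the second with the vertex $u$. It gives essential vertices $z,z'$ with $N(z)=[u]\cup[h]$ and $N(z')=[v]\cup[h]$. The crossing pair $(z,z')$ has the link $u\,b\,v$, whose end $u$ is essential. Claim 2.8 yields a vertex whose neighborhood is properly contained in $N(z')$, contrary to (E1). By symmetry, we may therefore assume that $R\subseteq N(h)$.

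Next we show that $R\subseteq N(g)$ for every $g\in W^*$. Suppose that this fails for $g$. Then $(u,g)$ is clean. Put $J=N(u)\cap N(g)$, which is a proper subset of $N(u)$. If $J$ contained both $I$ and $N(h)\cap N(u)$, then
$$N(h)\subseteq N(v)\cup N(g)=J\cup R\ne U,$$
contradicting (ii) for $(v,g)$. So $v$ or $h$ has a neighbor in $N(u)\setminus J$. Both are adjacent to all of $N(g)\setminus N(u)$, so $(u,g)$ is thin by Claim 2.7(b).

Thus neither $v$ nor $h$ has a neighbor in $J$. It follows that $N(v)\cup N(g)$ misses $N(h)\cap L$, and so $(v,g)$ is clean. Claim 2.7(b), with the vertex $u$, shows that $(v,g)$ is thin. This is impossible, because $h$ is adjacent to the vertices of $N(g)\cap R$.

Any two non-twin vertices $g,g'\in W^*\cup\{v\}$ now form a crossing pair. Suppose that such a pair is clean. By Claim 2.7(b) with the vertex $u$, every $r\in R$ is essential and has $N(r)=[g]\cup[g']=[v]\cup[h]$. Hence $W=[h]$. This contradicts Claim 2.8 for the pair $(v,u)$ and a link $r\,h\,l$ with $l\in L$.

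By (ii), the sets $U\setminus N(g)$ with $g\in W^*\cup\{u,v\}$ are therefore pairwise equal or disjoint. Choose $a\in L$ and $c\in R$. Each such $g$ is adjacent to at least two of $a,b,c$, and each vertex of $U$ is adjacent to at least two of $u,v,h$. Put $1/2$ on $ua$, $vb$ and $hc$, and complete outside $U$. This gives a point of $P(G)$ at which $D(u)$, $D(v)$ and $D(h)$ are tight. So some matching contains exactly one of every two of these three edges, which is impossible.

**Case 2: every vertex of $W^*$ is adjacent to all of $I$.**

By (i), the same holds for $W$. Let $Z_L$ and $Z_R$ be the sets of essential vertices $z$ with $N^2(z)\subseteq U$ that lie in $L$ and in $R$, respectively. By (E2), each such vertex has a neighbor in $W$.

Suppose that $z,z'\in Z_L$ are not twins. They form a crossing pair with $E(N(z)\cup N(z'))\subseteq E(U)\setminus E(v)$. Their common neighbor $u$ is essential, so this pair is clean by minimality. But any $b\in I$ is adjacent to all of $N(z)\cup N(z')$, contrary to Claim 2.6(b). Hence all vertices of $Z_L$ are twins, and likewise for $Z_R$.

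Suppose that $W^*=\emptyset$. By Claim 2.5, no vertex of $W$ is adjacent to all of $Z_L\cup Z_R$. So there are $z\in Z_L$ and $z'\in Z_R$, and they have no common neighbor. By (i), a neighbor of $z$ is adjacent to all of $N(u)$ or to all of $N(v)$, and the latter is excluded because $z'\in N(v)$. The same argument applies to $z'$. Thus $(u,v)$ is of type C, a contradiction.

Hence there is $h\in W^*$. By (E1), $N(h)$ contains neither $L$ nor $R$, so $(u,h)$ and $(v,h)$ are clean. Every $w\in W\setminus[h]$ therefore has neighbors in both $R\setminus N(h)$ and $L\setminus N(h)$. Claim 2.6(b) for these two pairs gives $N(w)\cap N(h)=I$.

Such a vertex $w$ exists, since $W=[h]$ would contradict Claim 2.5 with $w=h$. By (i), there is then $h'\in W^*$ with $N(h)\cap N(h')=I$. The vertex $u$ and Claim 2.6(b) show that $(h,h')$ is not clean. So $N(h)\cup N(h')=U$.

Choose $l'\in L\cap N(h')$, $r'\in R\cap N(h')$ and $r\in R\cap N(h)$. Then $l'\,h'\,r'\,v\,r$ is a link of $(u,h)$, and $v$ is adjacent to all of $N(h)\setminus N(u)$. Claim 2.7(a) gives a vertex of $Z_L$ that is not adjacent to $h'$, and hence is adjacent to $h$. Exchanging $h$ and $h'$ gives a vertex of $Z_L$ that is not adjacent to $h$. These two vertices are not twins, a contradiction. □

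**Claim 2.10.** *No link of a clean pair has an essential end.*

*Proof of Claim 2.10.* Suppose that the clean pair $(u,v)$ has links with an essential end. Choose a shortest one, $Q$, with both ends essential if possible. We may assume that $a$ is essential. By Claim 2.8, $k\ge2$. Since $Q$ is shortest, the following holds.

$(*)$ A neighbor of an essential vertex of $L$ has no neighbor in $R\cup\{t_2,\dots,t_{k-1}\}$. A neighbor of an essential vertex of $R$ has no neighbor in $L\cup\{t_1,\dots,t_{k-2}\}$.

Choose $b\in I$, and put $X=U\cup N(a)\cup V(Q)\cup\{v\}$ and
$$M_0=\{ua,vb,t_1w_2,\dots,t_{k-1}w_k\},\qquad y^1=\{w_1t_1,\dots,w_{k-1}t_{k-1},w_kc\}.$$
The vertices $t_1,w_2,\dots,t_{k-1},w_k$ and their neighbors are safe. As in Claim 2.8, all other confined vertices lie in $U\cup N(a)\cup[v]$, which $M_0$ dominates.

Suppose that an enclosed essential vertex $h$ violates condition 2 of Claim 2.4. Then $h$ has no neighbor in $V(Q)\setminus\{a\}$. Also, $h\notin I$, and $h$ is not adjacent to both $a$ and $b$. Three cases remain.

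*Suppose that $h\in L$.* Since $h$ is not adjacent to $w_1$, the pair $(a,h)$ is crossing. It is clean by Claim 2.9. Every $w\in N(h)\setminus N(a)$ is confined and lies outside $X\cup[u]\cup[v]$. As $(u,v)$ is clean, $w$ is adjacent to some $t_i$, and $i=1$ by $(*)$. So $t_1$ is adjacent to all of $N(h)\setminus N(a)$ and to $w_1$. Claim 2.7(b) gives $N(u)=[a]\cup[h]\subseteq L$, which is false.

*Suppose that $h\in R$.* The set $N(h)\setminus[v]$ is nonempty by (E2), and it is disjoint from $N(a)$ by $(*)$. As in the previous case, each of its vertices is adjacent to some $t_i$, and now $i=k-1$. So there is a link of length $2k$ from $a$ to $h$. By the choice of $Q$, the vertex $c$ is essential. The pair $(c,h)$ is then crossing and clean, and $t_{k-1}$ is adjacent to all of $N(h)\setminus N(c)$ and to $w_k$. Claim 2.7(b) gives $N(v)\subseteq R$, which is false.

*Suppose that $h\in N(a)$.* Since $b\notin N(h)$, the pair $(u,h)$ is crossing. It is clean by Claim 2.9. Every $t\in N(h)\setminus N(u)$ is confined, and by $(*)$ it lies outside $X$. Hence $N(t)\subseteq N(a)\cup\{w_2,\dots,w_k\}$. By (E1) for $a$, the vertex $t$ is adjacent to some $w_j$ with $j\ge2$. The link $a\,h\,t\,w_j\cdots c$ is not shorter than $Q$, so $j=2$.

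For any such $t$, the path $b\,v\,c\,w_k\cdots w_2\,t$ is a link of $(u,h)$, and $w_2$ is adjacent to all of $N(h)\setminus N(u)$. Claim 2.7(a) gives an essential $z\in N(u)\setminus N(v)=L$ with
$$N^2(z)\subseteq N(u)\cup N(h)\cup\{t_2,\dots,t_{k-1},c\}.$$
By $(*)$, in fact $N^2(z)\subseteq N(u)\cup N(h)$. So $(u,h)$ is thin by Claim 2.6(c), and $w_1\in N(a)=[u]\cup[h]$. This is impossible, since $t_1$ is adjacent to $w_1$ but to neither $u$ nor $h$.

Thus Claim 2.4 gives a dominating matching $M\ni w_kc$. The row $D(v)$ excludes $vb$. The rows $E(t_i)$ force $w_{k-1}t_{k-1},\dots,w_1t_1$. By $(*)$, the row $D(a)$ contains exactly one edge of each of $M_0$ and $y^1$, so it excludes $ua$. Then $M$ does not dominate $u$, a contradiction. □

For a clean pair, let $\Lambda_L$ be the union of the components of $G-U$ that contain a neighbor of an essential vertex of $L$. Define $\Lambda_R$ in the same way. By Claim 2.10, $\Lambda_L$ has no neighbor in $R$, and $\Lambda_R$ has none in $L$. Hence these two sets are disjoint from each other and from every link.

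**Claim 2.11.** *If a crossing pair has an essential common neighbor $z$, then $I=[z]$.*

*Proof of Claim 2.11.* Take a counterexample $(u,v)$ with $|I|$ largest. It is clean. Choose $b\in I\setminus[z]$ and, by (E1), a vertex $b'\in N(b)\setminus N(z)$. By symmetry, assume that $b'\notin\Lambda_L$.

Let $h\in N(z)\setminus([u]\cup[v])$ be essential. Then $(u,h)$ and $(h,v)$ are clean. We show that $h$ has no neighbor in $L$. Otherwise $u$ has neighbors in $N(h)\setminus N(v)$ and in $N(h)\cap N(v)$. By Claim 2.6(b) it has none in $N(v)\setminus N(h)$, so $I\subseteq N(h)$. Then $(u,h)$ is a counterexample with more common neighbors.

Apply Claim 2.4 with $X=N(u)\cup N(z)$, $M_0=\{uz\}$ and $y^1=\{zv\}$. By (E1), only the vertices of $X$ are confined, and only the twins of $u$ and $z$ are enclosed. So the conditions hold, and we obtain a dominating matching whose only edge meeting $N(u)\cup N(z)$ is $zv$. Let $K$ consist of its edges that dominate an essential vertex of $L$. Then $K$ dominates all those vertices, and $V(K)\subseteq\Lambda_L\setminus N(z)$.

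Now choose $a\in L$ and $c\in R$. Put $X=U\cup N(z)\cup V(K)$ and $M_0=K\cup\{zv\}$. Let $y^1$ equal $1$ on $K$ and $1/2$ on each of $ua$, $vc$ and $bb'$. This is a fractional matching because $b'\notin\Lambda_L$.

The vertices in $V(K)$ or adjacent to it are safe, including all essential vertices of $L$. Let $h$ be any other confined essential vertex. Then $h\in N(z)\cup N(v)$, so $zv$ dominates it. If $h\in[u]\cup[v]\cup I$, it is safe. In the two remaining cases, $h$ is not enclosed.

- Let $h\in R$. By (E1) for $z$, it has a neighbor $s\notin N(z)$. By cleanness, $s$ has a neighbor $t\notin U$. The edge $st$ lies in $\Lambda_R$ and is free.
- Let $h\in N(z)\setminus([u]\cup[v])$. It has a neighbor $t\notin U$, and $t\notin V(K)$. By (E1) for $z$, the vertex $t$ has a neighbor $s\notin N(z)$. If $s\in V(K)$, then $s$ is adjacent to an essential $l\in L$. As $l\notin N(h)$, the path $l\,s\,t$ would be a link of $(u,h)$, contrary to Claim 2.10. So $st$ is free.

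Claim 2.4 gives a dominating matching containing $ua$. The row $D(u)$ excludes $zv$ and $bb'$, and the row $D(z)$ excludes $vc$. So $v$ is not dominated, a contradiction. □

**Claim 2.12.** *Every clean pair is of type A or B.*

*Proof of Claim 2.12.* If there is no link, this follows from Claim 2.11. Otherwise let $Q$ be any link. Its ends are inessential by Claim 2.10.

Apply Claim 2.6(a) to an edge $ub$ with $b\in I$. Let $K$ consist of the edges of the resulting matching that dominate an essential vertex of $R$. Then $V(K)\subseteq\Lambda_R$. Claim 2.7(a) gives an essential $z\in N(u)$ with no neighbor on $Q$ and with
$$N^2(z)\subseteq U\cup V(Q)\cup\Lambda_R.$$
If $z\in L$, then also $N^2(z)\subseteq U\cup\Lambda_L$. This gives $N^2(z)\subseteq U$, contrary to Claim 2.6(c). So $z\in I$, and $I=[z]$ by Claim 2.11.

Exchanging $u$ and $v$ shows that $N^2(z)\subseteq U\cup V(Q)\cup\Lambda_L$ as well. Hence $N^2(z)\setminus U\subseteq V(Q)$, and the pair is of type B. □

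### 2.2. Sufficiency of the conditions

We now drop the assumption that $P(G)$ is integral, and assume instead that every crossing pair is of type A, B or C. We first describe the graph around a pair $(u,v)$ of type B that has a link $Q$.

Write $I=[z]$ and $\Omega=N(z)\setminus([u]\cup[v])$. Let $H$ be the union of the components of $G-U$ with neighbors in both $L$ and $R$. Let $V_L$ consist of $L$ and the components with a neighbor in $L$ but none in $R$. Define $V_R$ symmetrically. Note that $[u]\subseteq V_L$ and $[v]\subseteq V_R$.

**Claim 2.13.** *For such a pair, the following statements hold.*

*(a) No vertex of $[u]\cup[v]$ belongs to a pair of type C.*

*(b) Every $w\in\Omega$ is inessential and has $N(w)=I\cup\{t_w\}$, where $t_w\notin U$ is a support vertex lying on every link. In particular, $\Omega\subseteq H$, and $V$ is partitioned into $V_L$, $V_R$, $I$ and $H$.*

*(c) No essential vertex of $L\cup R$ has a neighbor in $H$, and no essential vertex of $H$ has a neighbor in $U$.*

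*(d) Let $t_1,\dots,t_k$, with $k\ge0$, now denote the distinct vertices $t_w$ in their order along $Q$. Put $\Gamma_0=L$, $\Gamma_i=\{t_i\}$ for $1\le i\le k$, and $\Gamma_{k+1}=R$. Then $H\setminus(\Omega\cup\{t_1,\dots,t_k\})$ can be partitioned into sets $H_0,\dots,H_k$ such that all neighbors of $H_i$ lie in $H_i\cup\Gamma_i\cup\Gamma_{i+1}$.*

*Proof of Claim 2.13.* (a) Suppose that $u$ belongs to a pair of type C. Then it has a neighbor $z^*$ whose neighbors are all adjacent to all of $N(u)$. Thus $N(z^*)\subseteq N(z)$, with equality by (E1). So $v$ is adjacent to all of $N(u)$, which is false. The same argument applies to $v$ and to twins.

(b) Let $w\in\Omega$. It lies on no link. If $N(w)\subseteq U$, then by (E1) it has neighbors in both $L$ and $R$, which gives a link through $w$. So $w$ has a neighbor $t_w\notin U$, and $t_w$ lies on every link because the pair is of type B. A second neighbor of $w$ outside $I$ would lie in $L\cup R\cup V(Q)$, and we could reroute $Q$ through $w$. Hence $N(w)=I\cup\{t_w\}$.

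If $w$ were essential, $(u,w)$ would be a crossing pair with the essential common neighbor $z$, and so of type B. The part of $Q$ from $L$ to $t_w$ would be a link of it. That link misses $R$, although $R\subseteq N^2(z)\setminus(N(u)\cup N(w))$. So $w$ is inessential.

The vertex $w$ satisfies (E2): the vertices of $I$ are adjacent to $u$, and the neighbors of $t_w$ on $Q$ are outside $N(z)$. Therefore some vertex $g$ has $N(g)\subsetneq I\cup\{t_w\}$. As $I$ is a twin class, $N(g)$ is $I$ or $\{t_w\}$. The first possibility is excluded by (E1) for $u$. So $t_w$ is a support vertex.

(c) A vertex of $L\cup R$ with a neighbor in $H$ is an end of a link, so it is inessential. Suppose that an essential $h\in H$ has a neighbor in $U$. By (b) it has none in $I$, and we may assume that it has one in $L$. Then $(u,h)$ is a crossing pair whose common neighbors lie in $L$ and are inessential. By (a), it must be of type A. But $G-L$ contains a path from $u$ to $h$ through $z$, $v$, $R$ and $H$. So the pair has a link, a contradiction.

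(d) Consider a component of the graph induced by $H\setminus(\Omega\cup\{t_1,\dots,t_k\})$. Its outside neighbors lie in the sets $\Gamma_i$. If it had neighbors in $\Gamma_i$ and $\Gamma_j$ with $j\ge i+2$, then together with $Q$ it would yield a link avoiding $t_{i+1}$. This contradicts (b). So every component can be assigned to a suitable $H_i$. □

The induction runs over subsets of the domination constraints. For a set $T$ of essential non-pendant vertices, let $P_T$ be the polytope of fractional matchings of $G$ that dominate $T$.

The *guards* of a pair of type B that has a link are the vertices of $I$. The guards of a pair of type C are the vertices $z,z'$ in its definition, chosen once and for all. Other pairs have no guards. Guards are essential, and by (E2) they are not pendant. Call $y\in P_T$ *guarded* for $T$ if $T$ contains the guards of every crossing pair in $T$ that has $x(I)>0$. We will prove the following statement:
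$$\text{every $y\in P_T$ that is guarded for $T$ is a convex combination of integer points of }P_T.\tag{4}$$

Assume that (4) is false, and take a counterexample $(T,y)$ with $|T|$ smallest. Every point of $P_T$ whose support is contained in that of $y$ is also guarded. So we may take $y$ to be a non-integral extreme point of $P_T$.

**Claim 2.14.** *The set $T$ contains a pair $(u,v)$ of type B that has a link and satisfies $y(D(u))=y(D(v))=1$ and $x(I)>0$.*

*Proof of Claim 2.14.* By (3), the tight rows of $P_T$, restricted to the support of $y$, contain an odd cycle with rows $S_1,\dots,S_m$ and columns $e_1,\dots,e_m$. Each $S_j$ is $E(Z_j)$, where $Z_j$ is a single vertex or the neighborhood of a vertex of $T$.

As $m$ is odd, two consecutive sets, say $Z_m$ and $Z_1$, lie in the same color class. They intersect and are incomparable, so neither is a single vertex. Thus $Z_1=N(u)$ and $Z_m=N(v)$ for a crossing pair in $T$. We have $e_m\in E(I)$, so $x(I)>0$.

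If this pair were of type C, its guards $z,z'$ would be in $T$. The rows $D(z)$ and $D(z')$ are disjoint subsets of $E(U)$. This would give
$$2=y(D(u))+y(D(v))=y(E(U))+x(I)\ge2+x(I),$$
which is false. So the pair is of type A or B, and it remains to find a link.

The edge $e_1$ meets $L$, the edge $e_{m-1}$ meets $R$, and none of $e_1,\dots,e_{m-1}$ meets $I$. For $2\le j\le m-1$, either $e_{j-1}$ and $e_j$ share an end, or both have an end adjacent to a vertex $h\in T$ with $S_j=D(h)$. Such a vertex $h$ is not in $I$. Otherwise the pair would be of type B with $I=[h]$, and $e_m$ would belong to $S_j$. We obtain a walk from $L$ to $R$ in $G-I$, and hence a link. □

Fix this pair, with the notation of Claim 2.13. Since $y$ is guarded, $I\subseteq T$. A support vertex violates (E2), and its non-pendant neighbors violate (E1). So $T$ contains no $t_i$ and no neighbor of a $t_i$. Together with Claim 2.13, this gives
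$$N(h)\subseteq H_i\ \text{ for }h\in T\cap H_i,\qquad N(h)\subseteq V_L\ \text{ for }h\in(T\cap V_L)\setminus[u],\tag{5}$$
and the corresponding statement for $V_R$.

Put $F_i=E(H_i)$. For a vector on $F_i$, let $\alpha_i$ and $\beta_i$ be the sums of its entries on the edges meeting $\Gamma_i$ and $\Gamma_{i+1}$, respectively. Let $\Pi_i$ be the polytope of nonnegative vectors on $F_i$ that vanish where $y$ does, satisfy the constraints of $P_T$ written for the vertices of $H_i$, and have $\alpha_i,\beta_i\le1$. Let $\Phi_i$ be the smallest face of $\Pi_i$ containing the restriction of $y$.

**Claim 2.15.** *The polytope $\Pi_i$ is integral. The image of $\Phi_i$ under $(\alpha_i,\beta_i)$ is not the segment joining $(0,0)$ and $(1,1)$.*

*Proof of Claim 2.15.* Extend a point of $\Pi_i$ by zeros. Add weight on one edge from $u$ to $L$, and on one edge from $v$ to $R$, so that $D(u)$ and $D(v)$ both have weight $1$. The result lies in $P_{T'}$, where $T'=(T\cap H_i)\cup\{u,v\}$. We have $|T'|<|T|$ because $z\notin T'$.

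This point is guarded for $T'$. It vanishes on $E(I)$, and by (5) every crossing pair in $T'$ other than $(u,v)$ lies in $H_i$, together with its common neighbors and guards. On $F_i$, the point is positive only where $y$ is. By minimality, it is a convex combination of integer points of $P_{T'}$. Each of these meets $D(u)$ and $D(v)$ exactly once, and so restricts to a point of $\Pi_i$. Hence $\Pi_i$ is integral.

Suppose that the image of $\Phi_i$ is the stated segment. Take integer points $M,M'\in\Phi_i$ with images $(0,0)$ and $(1,1)$. Let $s\in\Gamma_i$ and $s'\in\Gamma_{i+1}$ be covered by $M'$. There is a path $s\,g\,z\,g'\,s'$ with $g\in\Omega\cup\{u\}$ and $g'\in\Omega\cup\{v\}$. Add weight $1/2$ on its edges to $(M+M')/2$. As above, this is a guarded point of $P_{T\cap H_i}$, so it is a convex combination of integer points.

Each of these points covers all five vertices of the path. By parity, it uses exactly one of the two edges of $M'$ at $s$ and $s'$. Their restrictions to $F_i$ lie in $\Pi_i$ and have $(M+M')/2$ as a convex combination, so they lie in $\Phi_i$. Their images are $(1,0)$ or $(0,1)$, a contradiction. □

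We now represent each $H_i$ by the two numbers $\alpha_i$ and $\beta_i$. Put
$$F=(E(U)\cup E(\Omega))\setminus(F_0\cup\dots\cup F_k).$$
Let $\xi$ be the vector with coordinates $y_e$ for $e\in F$, and $\alpha_i(y),\beta_i(y)$ for $0\le i\le k$. Each of the following quantities is a sum of distinct coordinates of $\xi$:
$$y(D(u)),\qquad y(D(v)),\qquad x_{t_i}\quad(1\le i\le k);\tag{6}$$
$$y(D(z)),\qquad x_w\quad(w\in\Omega),\qquad \alpha_i+\beta_i\quad(0\le i\le k).\tag{7}$$
Let $A$ be the $0/1$ matrix whose rows are those sums in (6) and (7) that equal $1$ at $\xi$.

**Claim 2.16.** *The matrix $A$ is balanced.*

*Proof of Claim 2.16.* Put $\omega=\sum_{w\in\Omega}y_{wt_w}$. Apart from the edges $wt_w$, the row $D(z)$ is contained in $F\cap E(U)$. Since $z\in T$,
$$2=y(E(U))+x(I)\ge\alpha_0+\beta_k+(1-\omega)+x(I).$$
Adding the inequalities $x_{t_i}\le1$ for $1\le i\le k$ gives
$$\sum_{i=0}^k(\alpha_i+\beta_i)\le\alpha_0+\beta_k+k-\omega\le k+1-x(I)<k+1.$$
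So at least one sum $\alpha_i+\beta_i$ is not a row of $A$.

Suppose that $A$ has an odd cycle. Two consecutive rows of it both come from (6) or both come from (7). Within each list, any two rows are disjoint or nested, except for $D(u)$ and $D(v)$. So these two rows are consecutive. Their common column $e$ is the only column of the cycle in $E(I)$.

The row $D(z)$ contains $e$, so it is not in the cycle. A row $x_w$ has only one column outside $E(I)$. It could be in the cycle only if it contained $e$, so it is not in the cycle either. The remaining rows can be ordered as
$$D(u),\quad \alpha_0+\beta_0,\quad x_{t_1},\quad \alpha_1+\beta_1,\quad\dots,\quad x_{t_k},\quad \alpha_k+\beta_k,\quad D(v),$$
and only successive ones share a column outside $E(I)$. The cycle must therefore contain every sum $\alpha_i+\beta_i$, a contradiction. □

**Claim 2.17.** *The point $y$ is integral. Hence there is no counterexample, and (4) holds.*

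*Proof of Claim 2.17.* Call a vector $d$ a *direction* if every constraint of $P_T$ that is tight at $y$ is also tight at $y+d$. As $y$ is an extreme point, the only direction is zero.

The point $y$ is guarded for $T\cap V_L$. Indeed, by Claim 2.13(a), every guard of a pair in $T\cap V_L$ is adjacent to a member of that pair outside $[u]$, and so it lies in $V_L$ by (5). By minimality, $y$ is a convex combination of integer points of $P_{T\cap V_L}$. For each $e\in D(u)$ with $y_e>0$, choose one of these points, $M^e$, that contains $e$. Then $M^e\cap D(u)=\{e\}$.

By (5), the constraints written for vertices of $V_L$ involve only edges in $D(u)\cup E(V_L)$. The same is true of the constraints $x_b\le1$ with $b\in I$. Apart from nonnegativity, the edges of $E(V_L)\setminus D(u)$ occur in no other constraint of $P_T$. The corresponding statements hold for $V_R$.

Let $\xi'$ be any vector with $A\xi'=0$ that vanishes on the integral coordinates of $\xi$. We extend it to a direction $d$ in three steps.

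1. On $F$, put $d=\xi'$.
2. By Claim 2.15, the image of $\Phi_i$ is a $0/1$ polytope, and $(\alpha_i(y),\beta_i(y))$ is in its relative interior. If exactly one of these two numbers is fractional, the image is the corresponding side of the unit square. If both are fractional, the image is two-dimensional or is the segment joining $(1,0)$ and $(0,1)$. In the last case, $\alpha_i+\beta_i$ is a row of $A$. If neither is fractional, both prescribed changes are zero. So in all cases we can choose $d$ on $F_i$ parallel to $\Phi_i$, with $\alpha_i(d)$ and $\beta_i(d)$ as prescribed by $\xi'$.
3. Now $d$ is defined on $D(u)$. It vanishes where $y$ does, and $d(D(u))=0$. The vector $\sum_e d_eM^e$, summed over the edges of $D(u)$ with $y_e>0$, agrees with $d$ on $D(u)$. Its coefficients sum to zero, so it preserves every constraint of $P_{T\cap V_L}$ that is tight at $y$. Use it to define $d$ on $E(V_L)\setminus D(u)$. Do the same on $E(V_R)\setminus D(v)$.

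Step 2 preserves the tight constraints of the sets $H_i$. Step 3 preserves those of $V_L$ and $V_R$, and the tight constraints $x_b\le1$ with $b\in I$. The remaining tight constraints are rows of $A$ or nonnegativity constraints, and these are preserved as well. So $d$ is a direction, which gives $d=0$ and $\xi'=0$.

It follows that $\xi$ is an extreme point of the polytope in (3). By Claim 2.16, $\xi$ is integral. The image of each $\Phi_i$ is therefore a single point. With $\xi'=0$, any vector parallel to $\Phi_i$ may then be used in Step 2, so $\Phi_i$ is itself a single point. By Claim 2.15, $y$ is integral on $F_i$.

In particular, $y$ is integral on $D(u)$. Let $e$ be its one edge there. The vector that equals $M^e-y$ on $E(V_L)\setminus D(u)$ and is zero elsewhere is a direction. Hence $y$ is integral on these edges. The same holds on $E(V_R)\setminus D(v)$, and this accounts for all edges. □

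**Proof of Theorem 2.3**

The polytope $P(G)$ is the product of the polytopes of the components of $G$, and the conditions of the theorem concern each component separately. By Propositions 2.1 and 2.2, it suffices to prove the characterization for a connected bipartite graph that is not complete bipartite.

If $P(G)$ is integral, then Claims 2.9 and 2.12 show that every crossing pair is of type A, B or C.

Conversely, assume this condition, and let $T$ be the set of all essential non-pendant vertices. Every point of $P_T$ is guarded, so $P_T$ is integral by (4). The domination constraint of a pendant vertex says that its neighbor is saturated. By Proposition 2.2, $P(G)$ is therefore a face of $P_T$, and it is integral.

It remains to bound the running time. Twins and essential vertices are found by comparing neighborhoods in $O(|V|^3)$ time. There are $O(|V|^2)$ crossing pairs, and we show that each can be tested in $O(|V||E|)$ time.

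The components of $G-U$ determine whether a link exists and which vertices are ends of links. This settles type A, and also type B when there is no link.

Suppose that there is a link and that $I=[z]$ with $z$ essential. A vertex of $N^2(z)\setminus U$ lies on every link exactly when its deletion leaves no link, which takes one graph search. Once all these tests are passed, the links avoid $N(z)$ exactly when every vertex of $N(z)\setminus([u]\cup[v])$ has exactly one neighbor outside $I$. This condition is necessary by the first paragraph of the proof of Claim 2.13(b). It is sufficient because neither such a vertex nor a twin of $u$ or $v$ can lie on a link.

For type C, the conditions concerning $z$ alone take $O(|E|)$ time for each $z\in L$, and all vertices that satisfy them are twins. The same holds for $z'\in R$. One comparison of neighborhoods then completes the test. The total time is $O(|V|^3|E|)$. □
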